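\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\re}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact nonnegative liftings for the joint spectral radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the joint spectral radius of arbitrary real matrices can be transferred without
error to entrywise nonnegative matrices. For every bounded set of $n\times n$ matrices with joint
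spectral radius $\rho>0$ there is an integer $p\le n$ such that interpolating the $p$-th exterior
powers on any sufficiently fine mesh of directions gives nonnegative matrices with joint spectral
radius exactly $\rho^p$. No invariant cone or optimal periodic product is assumed. The size of the
mesh can be bounded in terms of $n$ and a spectral gap, while $p$ is not computable in general.

We also prove that every nonzero joint spectral radius of finitely many integer matrices is that of
a pair of $0$--$1$ matrices, and that every nonzero joint spectral radius of finitely many rational
matrices is that of a pair of strictly positive rational matrices.
\end{abstract}

\section{Introduction}

A nonempty bounded set $\cM=\{A_i\}_{i\in\mathcal I}$ of real $n\times n$ matrices generates the
\emph{switching system}
$$x_t=A_{i_t}x_{t-1},\qquad x_0\in\re^n,$$
in which the indices $i_1,i_2,\dots$ are arbitrary. For a word $w=i_1\dots i_t$ we write $|w|=t$ and
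$A_w=A_{i_t}\cdots A_{i_1}$. The empty word gives the identity. We denote by $\|\cdot\|$ the Euclidean
norm and its operator norm, and by $\sigma_1\ge\sigma_2\ge\dots$ the singular values of a matrix,
extended by zeros.

\begin{definition}[Joint spectral radius -- jsr \cite{RS}]
The \emph{joint spectral radius} of $\cM$ is
$$\rho(\cM)=\lim_{t\to\infty}\ \sup_{|w|=t}\|A_w\|^{1/t}.$$
\end{definition}

The limit is also an infimum over $t$, in any operator norm. The system is uniformly exponentially
stable exactly when $\rho(\cM)<1$. By the Berger--Wang formula \cite{BW},
\begin{equation}\label{eq-bw}
\rho(\cM)=\sup_{|w|\ge1}\rho(A_w)^{1/|w|}.
\end{equation}
A product attaining this supremum is a \emph{spectrum-maximizing product} (SMP). Even a pair of
$2\times2$ matrices may have none \cite{BM,BTV}. We refer to \cite{J} for background and applications.

\subsection{Extremal norms}

A set with $\rho=\rho(\cM)>0$ is \emph{nondefective} if $\|A_w\|\le K\rho^{|w|}$ for some $K$ and all
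$w$. In that case
\begin{equation}\label{eq-ext}
\|x\|_*=\sup_w\rho^{-|w|}\|A_wx\|
\end{equation}
is an \emph{extremal norm}, meaning that $\|A_i\|_*\le\rho$ for all $i$, and
$\|x\|\le\|x\|_*\le K\|x\|$. We use the same symbol for the induced norms of matrices and of linear
functionals. Irreducible sets with positive jsr are nondefective \cite[Theorem 2.1]{J}.

A finite set with an extremal polytope norm has an SMP \cite{Gu}. So a polyhedral discretization of
the extremal norm cannot be exact in general.

\subsection{Invariant cones}

Several methods for the jsr require the matrices to share an invariant cone \cite{BN,PJB}. The most
convenient case is the nonnegative orthant, for which there are dedicated polytope algorithms
\cite{GP} and nonlinear eigenvalue methods \cite{GS}. For general matrices, the usual way to create
a cone is the semidefinite lifting $X\mapsto AXA^T$, which squares the jsr \cite{BN}. Jungers,
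Guglielmi and Cicone \cite{JGC} build extremal norms for the lifted set from \emph{conitopes}, which
are the parts of the cone lying below a polytope. Each evaluation of such a norm is a semidefinite
program, and their paper closes by asking whether general matrices can be handled with a simpler
cone. On the orthant the evaluation would be a linear program. However, the obvious passage to
nonnegative matrices, by absolute values of the entries, destroys cancellations and in general
increases the jsr.

The same division between signed and nonnegative matrices appears in arithmetic questions. For one
matrix it is removed by Lind's theorem \cite{Lind}, which implies that the spectral radius of an
integer matrix is that of a nonnegative integer matrix. For sets, Jungers and Blondel \cite{JB}
reduce nonnegative integer matrices to pairs with entries in $\{0,1\}$, but general integer matrices
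only to pairs with entries in $\{-1,0,1\}$. Lind's theorem does not help for a set without an SMP,
and integer sets of this kind have recently been reported (see the construction of Li used in
\cite{Surv}).

\subsection{Exterior powers}

Let $\wedge^qA$ be the matrix of $q\times q$ minors of $A$, and let $\wedge^q\cM=\{\wedge^qA_i\}$.
The map $\wedge^q$ is multiplicative and $\|\wedge^qA\|=\sigma_1\cdots\sigma_q$. Hence
$\rho(\wedge^q\cM)^{1/q}$ is nonincreasing in $q$. We put $\wedge^0A=1$ and $\wedge^{n+1}A=0$.

\begin{definition}[Index and gap]
Let $\rho=\rho(\cM)>0$. The \emph{index} of $\cM$ is the largest $p\le n$ with
$\rho(\wedge^p\cM)=\rho^p$. Its \emph{gap} is
$$\gamma=1-\rho(\wedge^{p+1}\cM)/\rho^{p+1}\in(0,1].$$
\end{definition}

Index one means $\rho(\wedge^2\cM)<\rho(\cM)^2$. For nondefective sets this is Morris's \emph{rank
one property} \cite{Mo1}. For $n=2$ it reads $\sup_i|\det A_i|<\rho(\cM)^2$. It allows the set to
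contain multiples of rotations and nilpotent matrices. It is therefore much weaker than domination,
which supplies a strictly invariant union of cones \cite{BGo}. The following reduction is standard in
the study of Lyapunov exponents.

\begin{lemma}\label{lem-wedge}
If $\cM$ has index $p$ and gap $\gamma$, then $\wedge^p\cM$ has index one and gap at least $\gamma$.
\end{lemma}
\begin{proof}
The two largest singular values of $\wedge^pA$ are $\sigma_1\cdots\sigma_p$ and
$\sigma_1\cdots\sigma_{p-1}\sigma_{p+1}$. Thus
$\|\wedge^2(\wedge^pA)\|=\|\wedge^{p-1}A\|\,\|\wedge^{p+1}A\|$, and
$\rho(\wedge^2\wedge^p\cM)\le(1-\gamma)\rho^{2p}$.
\end{proof}

\section{Plan}

We answer the question of \cite{JGC} with the orthant, in a dimension that depends on the set of
matrices. Section \ref{sec-lift} defines a lifting to nonnegative matrices by interpolation on a mesh
of directions. One would expect an error that tends to zero with the width of the mesh. Our main
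result, Theorem \ref{thm-main} in Section \ref{sec-exact}, is that for sets of index one the error is
\emph{equal} to zero on all sufficiently fine meshes, whether or not an SMP exists. By Lemma
\ref{lem-wedge}, this covers every set with positive jsr after an exterior power. The same section
bounds the dimension and determines how much of the construction is effective. Section
\ref{sec-pairs} proves the realization by binary and by positive pairs. Section \ref{sec-ex} contains
examples. Four lemmas are proved in the Appendix.

Some of the tools are borrowed. Expressing images of generators as nonnegative combinations of
generators is the basic device of \cite{Lind} and of positive realization theory \cite{BF}, where the
generators span an invariant pointed cone. Reading interpolation weights as probabilities is the idea
of Markov chain approximation \cite{KD}. Morris \cite{Mo2} and Bochi and Garibaldi \cite{BGa} found
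dominated splittings along extremal switching sequences, and Lemma \ref{lem-graph} is an elementary
form of that fact. To our knowledge, the exactness of the interpolation and the realization theorem
are new.

\section{The lifting}\label{sec-lift}

\subsection{Meshes}

\begin{definition}[Mesh]
A \emph{mesh} of $\re^d$ is a finite set $G$ of nonzero vectors together with a family of subsets of
$G$, called \emph{cells}, such that every vector of $\re^d$ is a nonnegative combination of the
vectors of some cell. Its \emph{width} is the largest value of $\big\|g/\|g\|-h/\|h\|\big\|$ for $g,h$
in a common cell.
\end{definition}

\begin{definition}[Orthant lifting]
An \emph{orthant lifting} of a $d\times d$ matrix $A$ on the mesh $G$ is a nonnegative matrix
$\widehat A\in\re^{G\times G}$, each column of which is supported on a cell, such that
$$Ag=\sum_{h\in G}\widehat A_{hg}\,h\qquad\text{for all }g\in G.$$
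\end{definition}

Orthant liftings always exist. A set $\cA=\{A_i\}$ is lifted one matrix at a time, and $\widehat A_w$
denotes the product of the matrices $\widehat A_i$ along $w$. Let $\Pi:\re^G\to\re^d$ send the basis
vector $e_g$ to $g$. Then $\Pi$ is onto and $\Pi\widehat A_w=A_w\Pi$. Consequently, on every mesh,
\begin{equation}\label{eq-lower}
\rho(A_w)\le\rho(\widehat A_w)\quad\text{for all }w,\qquad \rho(\cA)\le\rho(\widehat\cA).
\end{equation}

\begin{lemma}\label{lem-mesh}
For each integer $q\ge1$ there is a mesh $G_q$ of $\re^d$, with width at most $2\sqrt d/q$ and at most
$2d(2q+1)^{d-1}$ vectors, on which every matrix over a field $\F\subset\re$ has an orthant lifting
over $\F$. There is also a mesh of width at most $2\sqrt d/q$ on which every integer matrix has an
integer orthant lifting.
\end{lemma}
\begin{proof}
Tile the boundary of $[-q,q]^d$ by unit cubes of dimension $d-1$, and take their vertex sets as
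cells. Two points $g,h$ of one cube satisfy
$\big\|g/\|g\|-h/\|h\|\big\|\le2\|g-h\|/\|g\|\le2\sqrt d/q$. For $0\ne y\in\F^d$, the point
$qy/\|y\|_\infty$ lies in a cube and is a convex combination of its vertices with coefficients in $\F$.

For the second mesh, add to each cell the nonzero integer points of the form $\sum t_hh$, where $h$
runs over the cell and $0\le t_h<1$. These are positive multiples of points of the cube, so the bound
on the width persists. An integer vector $\sum c_hh$ with $c_h\ge0$ equals
$\sum\lfloor c_h\rfloor h$ plus at most one added point.
\end{proof}

\subsection{A random walk}

An orthant lifting describes the original system with a small unbiased rounding error at each step.
Equip $\re^G$ with the norm $\|z\|_G=\sum_g\|g\|\,|z_g|$.

\begin{lemma}\label{lem-walk}
Let $G$ have width at most $\varepsilon\le1/2$. For each word $w=i_1\dots i_T$ and each $g\in G$ there
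is a Markov chain $Z_0,\dots,Z_T$ in $\re^G$ such that $X_t=\Pi Z_t$ satisfies $X_0=g$,
$$\E[X_t\mid Z_{t-1}]=A_{i_t}X_{t-1},\qquad
\|X_t-A_{i_t}X_{t-1}\|\le2\varepsilon\|A_{i_t}X_{t-1}\|,$$
and $\|\widehat A_we_g\|_G=\E\|X_T\|$.
\end{lemma}
\begin{proof}
The states are nonnegative multiples of basis vectors, and $Z_0=e_g$. Suppose that the state is
$c\,e_f$ and the next matrix is $A$. Put $s=\sum_h\widehat A_{hf}\|h\|$. If $cs=0$, move to $0$.
Otherwise move to $(cs/\|h\|)e_h$ with probability $\widehat A_{hf}\|h\|/s$. The mean of the new state
is $\widehat A(c\,e_f)$. This gives the first identity and $\E Z_T=\widehat A_we_g$. The last identity
follows because $\|\cdot\|_G$ is linear on the orthant and $\|Z_T\|_G=\|X_T\|$.

The possible new values of $X$ all have norm $cs$ and lie within $cs\varepsilon$ of one another. So
they lie within $cs\varepsilon$ of their mean, whose norm is at least $cs(1-\varepsilon)\ge cs/2$.
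\end{proof}

\section{Bounds and exactness results}\label{sec-exact}

Rounding increases the mean of a norm, by convexity, but it does not change the mean of a linear
functional. The next proof uses norms that are linear wherever the walk is likely to matter: in each
long block, either the walk stays in a region where the norm is linear, or it loses so much that the
rounding error is absorbed.

\begin{proposition}\label{prop-key}
Let $\cA=\{A_i\}$ be a set of real $d\times d$ matrices. Suppose that $r>0$, $K\ge1$ and an integer
$k\ge1$ satisfy
\begin{itemize}
\item[(a)] $\|A_w\|\le Kr^{|w|}$ for all words $w$;
\item[(b)] $\sigma_2(A_w)\le r^k/(100K)$ for all words of length $k$.
\end{itemize}
Put $\theta=(5/6)^{1/(2k)}$. Then every orthant lifting on a mesh of width at most $1/(400kK)$
satisfies, for all nonempty $w$,
$$\|\widehat A_w\|_G\le5Kr^{|w|},\qquad
\rho(\widehat A_w)\le\max\{\rho(A_w),\,\theta r^{|w|}\}.$$
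\end{proposition}

\begin{proof}
By scaling we assume $r=1$. Define $\|x\|_*=\sup_w\|A_wx\|$, so that $\|A_i\|_*\le1$ and
$\|x\|\le\|x\|_*\le K\|x\|$.

\textbf{One block.} The walk of Lemma \ref{lem-walk} satisfies
$\|X_t-A_{i_t}X_{t-1}\|_*\le\|X_{t-1}\|_*/(200k)$. Consider a block of $k$ letters with product $P$.
Condition on the state at its start, and call $y$ and $Y$ the values of $X$ at its start and end.
Since $(1+\frac1{200k})^k\le1.01$, we have
$$\E Y=Py,\qquad\|Y-Py\|_*\le0.01\|y\|_*,\qquad\|Y\|_*\le1.01\|y\|_*.$$
By (b) there are a vector $u$ with $\|u\|_*=1$ and a functional $\ell$, both depending only on $P$,
such that $\|Px-\ell(x)u\|_*\le0.01\|x\|_*$ for all $x$. Hence $\|\ell\|_*\le1.01$ and
\begin{equation}\label{eq-block}
\|Y-\ell(y)u\|_*\le0.02\|y\|_*.
\end{equation}

\textbf{A family of norms.} For a functional $\phi$ with $\|\phi\|_*\le1$, put
$$f_\phi(x)=\max\{|\phi(x)|,\ \tfrac14\|x\|_*\}.$$
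Then $\frac14\|x\|_*\le f_\phi(x)\le\|x\|_*$. We claim that for each block and each such $\phi$ there
is a functional $\psi$ with $\|\psi\|_*\le1$, independent of the starting state, such that
\begin{equation}\label{eq-claim}
\E f_\phi(Y)\le f_\psi(y).
\end{equation}
We may assume $\|y\|_*=1$. Put $a=|\ell(y)|$.

If $|\phi(u)|\le1/2$, take $\psi=\frac34\ell$. By (\ref{eq-block}),
$$f_\phi(Y)\le a/2+0.02\le\max\{3a/4,\ 0.06\}\le f_\psi(y).$$

If $|\phi(u)|>1/2$, take $\psi=\phi\circ P$. When $a\le0.1$, we have
$f_\phi(Y)\le\|Y\|_*\le0.12\le f_\psi(y)$. When $a>0.1$, Equation (\ref{eq-block}) shows that
$\phi(Y)$ always has the sign of $\ell(y)\phi(u)$ and that
$$|\phi(Y)|\ge a/2-0.02\ge(a+0.02)/4\ge\tfrac14\|Y\|_*.$$
Therefore $\E f_\phi(Y)=|\E\phi(Y)|=|\psi(y)|$. This proves the claim.

\textbf{Bound on norms.} Cut a word into $J$ blocks and a remainder of fewer than $k$ letters, and
write $Y_j=X_{jk}$. The word is fixed in advance, so we can choose the functionals in
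(\ref{eq-claim}) one after another, from the last block to the first. This gives
$\E\|Y_J\|_*\le4\|Y_0\|_*$. The remainder costs a factor of at most $1.01$. By Lemma \ref{lem-walk},
$\|\widehat A_we_g\|_G\le5K\|g\|$ for all $g$, which is the first assertion.

\textbf{Bound on spectral radii.} Cut the infinite word $www\dots$ into blocks, with data
$P_j,u_j,\ell_j$ for $j\ge1$. These data have period $|w|$ in $j$. There are two cases.

Suppose first that $|\ell_{j+1}(u_j)|\le1/2$ for some $j$. We may take $j\le|w|$, so that blocks $j$
and $j+1$ both lie in $w^{2k}$. With $\|Y_{j-1}\|_*=1$ and $a=|\ell_j(Y_{j-1})|$, two applications of
(\ref{eq-block}) give, for every $\phi$,
$$f_\phi(Y_{j+1})\le\|Y_{j+1}\|_*\le a/2+0.05\le\max\{3a/4,\ 0.15\}
\le\tfrac56f_{0.9\ell_j}(Y_{j-1}).$$
Use this inequality once in each copy of $w^{2k}$, and use (\ref{eq-claim}) on the other blocks. We
obtain $\rho(\widehat A_w)^{2k}\le5/6$, that is, $\rho(\widehat A_w)\le\theta$.

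Suppose now that $|\ell_{j+1}(u_j)|>1/2$ for all $j$. Call $Y_j$ \emph{aligned} if
$|\ell_{j+1}(Y_j)|>\frac14\|Y_j\|_*$. If $Y_{j-1}$ is not aligned, then
$\|Y_j\|_*\le\frac13\|Y_{j-1}\|_*$ by (\ref{eq-block}). If it is aligned, then
$$Y_j=\ell_j(Y_{j-1})(u_j+e),\qquad\|e\|_*\le0.08.$$
Since $|\ell_{j+1}(u_j+e)|>0.41>1.08/4$, the vector $Y_j$ is aligned too, and $\ell_{j+1}(Y_j)$ has
the sign of $\ell_j(Y_{j-1})\ell_{j+1}(u_j)$. So, given a state in which $Y_j$ is aligned, every later
$Y_J$ is aligned and the sign of $\ell_{J+1}(Y_J)$ is determined. The conditional mean of $\|Y_J\|_*$
is then at most
$$4\,|\ell_{J+1}(P_J\cdots P_{j+1}Y_j)|\le5\,\|P_J\cdots P_{j+1}\|_*\|Y_j\|_*.$$
Splitting according to the first aligned time gives
$$\E\|Y_J\|_*\le5\sum_{j=0}^J3^{-j}\,\|P_J\cdots P_{j+1}\|_*\,\|Y_0\|_*,$$
where the term $j=J$ covers the walks that are not aligned before time $J$. The right-hand side is
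$O(\lambda^J)$ for every $\lambda>\max\{1/3,\rho(A_w)^{k/|w|}\}$. Hence
$\rho(\widehat A_w)\le\max\{3^{-|w|/k},\rho(A_w)\}$, and $3^{-|w|/k}\le\theta$.
\end{proof}

The next lemma, proved in the Appendix, supplies hypothesis (a) without any irreducibility assumption.

\begin{lemma}\label{lem-nondef}
Every bounded set of index one is nondefective.
\end{lemma}

\begin{thm}\label{thm-main}
Let $\cM=\{A_i\}$ be a bounded set of real $n\times n$ matrices with $\rho=\rho(\cM)>0$ and index
$p$. There are $\varepsilon>0$ and $\theta<1$ with the following property. If $\cB=\{B_i\}$ is any
orthant lifting of $\wedge^p\cM$ on a mesh of width at most $\varepsilon$, then $\cB$ is nondefective
and
$$\rho(\cB)=\rho^p.$$
Moreover, $\rho(B_w)=\rho(\wedge^pA_w)$ for every word with $\rho(B_w)>\theta\rho^{p|w|}$.
\end{thm}
\begin{proof}
By Lemmas \ref{lem-wedge} and \ref{lem-nondef}, the set $\wedge^p\cM$ satisfies (a) with $r=\rho^p$.
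It has index one and $\sigma_2(P)^2\le\|\wedge^2P\|$ for every matrix $P$, so (b) holds for large $k$.
Apply Proposition \ref{prop-key} and (\ref{eq-lower}).
\end{proof}

In particular $\cB$ and $\wedge^p\cM$ have the same spectrum-maximizing words. Each of these is also
spectrum-maximizing for $\cM$, since $\rho(\wedge^pA_w)\le\rho(A_w)^p$.

We next bound the dimension. The bound does not involve the number of matrices or their conditioning.

\begin{thm}\label{thm-size}
Let $\cM$ be as in Theorem \ref{thm-main}, with gap $\gamma$, and let $d=\binom np$. There is a mesh
with at most $c(n)\gamma^{-(d-1)}$ vectors on which every orthant lifting of $\wedge^p\cM$ has jsr
$\rho^p$.

Conversely, for each $\gamma\in(0,1/2]$ there is a $3\times3$ matrix $A$ of index one and gap $\gamma$
with the following property: every nonnegative matrix $B$ such that $\rho(B)=\rho(A)$ and
$\Pi B=A\Pi$ for some surjective $\Pi$ has order at least $\frac23\gamma^{-1/2}$.
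\end{thm}
\begin{proof}
The case $d=1$ is trivial, so let $d\ge2$, and normalize $\rho=1$. Apply John's ellipsoid theorem to
an extremal norm of $\wedge^p\cM$. This gives a basis in which (a) holds with $K=\sqrt d$. Bochi's
inequality \cite[Theorem A]{Bo} states that, for a bounded set $\Sigma$ of matrices of order $m$, all
products of $m$ elements of $\Sigma$ have norm at most
$$C(m)\,\rho(\Sigma)\,\sup_{S\in\Sigma}\|S\|^{m-1}.$$
Take $m=\binom d2$, and let $\Sigma$ consist of the second exterior powers of the products of length
$j$ in $\wedge^p\cM$. By Lemma \ref{lem-wedge}, every product $P$ of length $jm$ satisfies
$$\sigma_2(P)^2\le C(m)\,d^{m-1}(1-\gamma)^j.$$
So (b) holds for some $k\le c'(d)/\gamma$. Proposition \ref{prop-key} applies to the mesh $G_q$ of
Lemma \ref{lem-mesh} in this basis, with $q=800kd$.

For the converse, let $A$ have the eigenvalues $1$, $\lambda=(1-\gamma)e^{\mathrm i\sqrt\gamma}$ and
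$\bar\lambda$. Then $\lambda$ is an eigenvalue of $B$, whose order $N$ is at least $3$. Every
eigenvalue of such a nonnegative matrix satisfies
$|\mathrm{Im}\,\lambda|\tan(\pi/N)\le\rho(B)-\mathrm{Re}\,\lambda$, by the inequality of Dmitriev and
Dynkin (see \cite{KS}). Here $\mathrm{Im}\,\lambda\ge\sqrt\gamma/\pi$ and
$1-\mathrm{Re}\,\lambda\le3\gamma/2$. Hence $\sqrt\gamma/N\le3\gamma/2$.
\end{proof}

For rational matrices the reduction can be carried out without knowing the jsr.

\begin{proposition}\label{prop-eff}
There is an algorithm that takes a finite set $\cA$ of rational $d\times d$ matrices and halts
whenever $\cA$ has positive jsr and index one. If it halts, it returns a finite set of nonnegative
rational matrices with jsr $\rho(\cA)$.
\end{proposition}
\begin{proof}
Write $\rho=\rho(\cA)$. Compute products $A_{v_1},\dots,A_{v_m}$ forming a basis of the unital
$\mathbb Q$-algebra generated by $\cA$. Let $\mathfrak J$ be the set of elements $X$ of this algebra
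with $\tr(XA_{v_j})=0$ for all $j$. It is a two-sided ideal. All powers of its elements have trace
zero, so it is nilpotent. Let $L(X)$ be the matrix of $X$ acting on
$\bigoplus_{s\ge0}\mathfrak J^s\mathbb Q^d/\mathfrak J^{s+1}\mathbb Q^d$. The homomorphism $L$
preserves eigenvalues with their multiplicities. By (\ref{eq-bw}), the set $L(\cA)$ has the same jsr
and the same index as $\cA$.

Since $L$ vanishes on $\mathfrak J$, we can compute matrices $F_j$ with
$L(X)=\sum_j\tr(XA_{v_j})F_j$. Also $|\tr(A_wA_{v_j})|\le d\rho^{|w|+|v_j|}$. If $\rho>0$, then
$L(\cA)$ therefore satisfies (a) with $r=\rho$ and any integer
$K\ge1+d\sum_jR^{|v_j|}\|F_j\|$, where $R=\max_i\|A_i\|$.

Now search for a nonempty word $v$ such that
$$\max_{|w|=|v|}\sigma_2(L(A_w))<\rho(A_v)/(100K).$$
Each test compares algebraic numbers. If $v$ is found, then $\rho>0$ and (b) holds with $k=|v|$. We
return a rational orthant lifting of $L(\cA)$ on a mesh of width at most $1/(400kK)$.

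If the index is one, the left-hand side is $O(\tau^{|v|})$ for some $0<\tau<\rho$. By (\ref{eq-bw})
some word $v_0$ has $\rho(A_{v_0})>\tau^{|v_0|}$, and a high power of $v_0$ passes the test.
\end{proof}

\begin{remark}
The index is not computable. For a finite set $\cB$ of rational matrices of order $n$, the set
$\{B\oplus0:B\in\cB\}\cup\{I\}$ of order $n+1$ has index $n+1$ exactly when $\rho(\cB)\le1$, which is
undecidable \cite{BT}. For the stability problem it is enough to try all candidates, as follows.
\end{remark}

\begin{corollary}
Stability of a finite set $\cM$ of rational $n\times n$ matrices can be decided with at most $n$ calls
to an oracle for the stability of finite sets of nonnegative rational matrices.
\end{corollary}
\begin{proof}
Search for $t$ with $\max_{|w|=t}\|A_w\|<1$. In parallel, run Proposition \ref{prop-eff} on
$\wedge^1\cM,\dots,\wedge^n\cM$ and submit each output to the oracle. If $\rho(\cM)<1$, the search
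succeeds and every output is stable. Otherwise the search never succeeds, and the run on
$\wedge^p\cM$ halts with an output of jsr at least one.
\end{proof}

\section{Binary and positive pairs}\label{sec-pairs}

\subsection{Preliminary results: systems on graphs}

\begin{definition}[Graph system]
A \emph{graph system} $\Gamma$ is a finite directed multigraph whose edges $e$ carry nonnegative
square matrices $W_e$ of a common order. Write $W_\omega$ for the product along a path $\omega$, and
put $\rho(\Gamma)=\lim_t\max_{|\omega|=t}\|W_\omega\|^{1/t}$. The system is \emph{nondefective} if
$\|W_\omega\|\le C\rho(\Gamma)^{|\omega|}$ for some $C$ and all paths. A closed path is \emph{optimal}
if $\rho(W_\omega)=\rho(\Gamma)^{|\omega|}$.
\end{definition}

Below, \emph{positive} means that all entries are strictly positive. We call a nonnegative pair
\emph{row-positive} if, for some $t\ge1$, every product of length $t$ is nonzero and each of its rows
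is positive or zero. The following three lemmas are proved in the Appendix. The first adapts the
block matrix encodings of \cite{JB,Ko}.

\begin{lemma}\label{lem-two}
Let $\Gamma$ be a nondefective graph system with $\rho(\Gamma)=r^L$, where $r>0$ and $L$ is a positive
integer. There is a nonnegative pair with jsr $r$ which has an SMP only if $\Gamma$ has an optimal
closed path. If the $W_e$ are integer matrices, the pair can be taken integer. If the $W_e$ are
positive with entries in a field $\F\subset\re$, the pair can be taken row-positive over $\F$.
\end{lemma}

\begin{lemma}\label{lem-graph}
Let $\cA=\{A_i\}$ be a finite set of index one. There are an integer $k\ge1$ and a nondefective graph
system $\Gamma$ with $\rho(\Gamma)=\rho(\cA)^k$ of the following form. Its vertices are invertible
rational matrices, and each edge from $S$ to $S'$ carries a positive matrix $S'^{-1}A_vS$ with $|v|=k$.
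\end{lemma}

\begin{lemma}\label{lem-pos}
For every row-positive pair $B_0,B_1$ over a field $\F\subset\re$ there are a positive pair $C_0,C_1$
over $\F$ and a constant $c$ such that $\|B_x\|_1\le\|C_x\|_1\le c\|B_x\|_1$ for all binary words $x$.
\end{lemma}

\subsection{The realization theorem}

\begin{thm}\label{thm-pairs}
Let $\cM$ be a finite set of real matrices with $\rho(\cM)>0$.
\begin{itemize}
\item[(i)] If the entries are integers, there is a pair of matrices with entries in $\{0,1\}$ whose
jsr is $\rho(\cM)$.
\item[(ii)] If the entries lie in a field $\F\subset\re$, there is a pair of positive matrices over
$\F$ whose jsr is $\rho(\cM)$.
\end{itemize}
In both cases the pair can be chosen so that it has an SMP only if $\cM$ has one.
\end{thm}
\begin{proof}
Let $p$ be the index of $\cM$.

(i) Lemma \ref{lem-mesh} and Theorem \ref{thm-main} give a nondefective set of nonnegative integer
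matrices with jsr $\rho(\cM)^p$, whose spectrum-maximizing words are spectrum-maximizing for $\cM$.
Regard it as a graph system with one vertex. Lemma \ref{lem-two} gives a nonnegative integer pair
$B_0,B_1$ with jsr $\rho(\cM)$.

We finish as in \cite{JB}. Let $m$ be the largest entry of the pair. Replace each entry $b$ by the
$m\times m$ block whose first $b$ rows consist of ones and whose other rows are zero. The resulting
binary matrices satisfy $SB'_i=B_iS$, where $S$ sums the coordinates in each group of $m$. Hence
$\|B'_x\|_1=\|B_x\|_1$ for all words $x$, so the jsr and the spectral radii of all products are
unchanged.

(ii) Apply Lemma \ref{lem-graph} to $\wedge^p\cM$. The product along a closed path of $\Gamma$ is
similar to a product of $\wedge^p\cM$, so an optimal closed path yields an SMP of $\cM$. Now apply
Lemma \ref{lem-two} with $L=pk$, and then Lemma \ref{lem-pos}.
\end{proof}

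\begin{remark}
After clearing denominators, any finite rational set without an SMP thus yields a binary pair and a
positive integer pair without an SMP. This joins the two reductions of \cite{JB}. Parts (i) and (ii)
cannot be merged into a statement about positive integer pairs with the same jsr: such a pair never
has jsr $\sqrt2$, because a positive integer matrix of order $N$ has spectral radius at least $N$.
\end{remark}

\section{Examples}\label{sec-ex}

\begin{ex}
Let
$$A_1=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$
Both matrices are normal, so the jsr is $\varphi=(1+\sqrt5)/2$. The index is one, since
$2<\varphi^2$. There is no invariant pointed cone, since $A_2^4=-4I$. The coarsest mesh
$\{\pm e_1,\pm e_2\}$ reproduces the bound by absolute values, which is $2$.

The mesh $G_1$ consists of $g_1=(1,0)$, $g_2=(1,1)$, $g_3=(0,1)$, $g_4=(-1,1)$ and their negatives.
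The images of $g_1,\dots,g_4$ are
$$A_1:\ g_2,\ \ g_1+g_2,\ \ g_1,\ \ -g_3;\qquad A_2:\ g_2,\ \ 2g_3,\ \ g_4,\ \ 2(-g_1).$$
Give weight $1$ to $\pm g_1,\pm g_3$ and weight $\varphi$ to $\pm g_2,\pm g_4$. In the weighted
$\ell^1$ norm, both lifted $8\times8$ matrices have norm at most $\varphi$. So this lifting is already
exact.
\end{ex}

\begin{ex}
Exactness need not come from an invariant polytope. For certain $\alpha\in(0,1)$ the pair
$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\alpha\begin{pmatrix}1&0\\1&1\end{pmatrix}$$
has no SMP \cite{BTV}. It is irreducible and its jsr $\rho$ exceeds $1$. Add a small nonzero multiple
of the quarter turn, whose norm in an extremal norm of the pair is less than $\rho$. The triple has
the same jsr and still has no SMP. So it has no extremal polytope norm, and it has no invariant
pointed cone either. Its index is one, and Theorem \ref{thm-main} shows that all its sufficiently fine
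orthant liftings are exact.
\end{ex}

\begin{ex}
The exterior power cannot be omitted. A plane rotation by an irrational multiple of $\pi$ has index
two, and its eigenvalues belong to the spectrum of each of its orthant liftings. A nonnegative matrix
of spectral radius one has only roots of unity as eigenvalues of modulus one. So no orthant lifting of
this rotation is exact.
\end{ex}

\section{Conclusion}

Every bounded set of real matrices with positive jsr has an exterior power that can be lifted exactly
to the orthant, where conitope norms are evaluated by linear programming. For finite sets of integer
or rational matrices, allowing negative entries produces no new values of the jsr.

The results are structural, and we do not claim a gain in running time. The dimension of an exact
lifting can be forced to grow as the gap closes. Also, an upper bound obtained from $\wedge^q\cM$ with
$q>1$ is only guaranteed to bound $\rho(\cM)$ when the index is at least $q$. We do not know the
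optimal exponent of $\gamma$ in Theorem \ref{thm-size}. Nor do we know whether some other construction
computes a nonnegative rational set with jsr $\rho(\cM)$ from a rational set $\cM$ alone, without
being given its index.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem-nondef}}

Normalize the jsr to one, so that $\|\wedge^2A_v\|\le C\tau^{|v|}$ for some $\tau\in(0,1)$. The
vectors with bounded orbit form an invariant subspace $V$. Suppose that $V$ is not the whole space,
and let $V'$ be a minimal invariant subspace strictly containing it. The induced set on $V'/V$ is
irreducible with jsr at most one, so its products are bounded. This is already a contradiction if
$V=0$.

Otherwise, in an orthonormal basis of $V'$ adapted to $V$,
$$A_i|_{V'}=\begin{pmatrix}P_i&R_i\\0&Q_i\end{pmatrix},$$
and $\|P_w\|,\|Q_w\|\le M$ for some $M$ and all $w$. For unit vectors $x\in V$ and
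$y\in V'\cap V^\perp$ we have $\|A_vx\wedge A_vy\|\ge\|P_vx\|\,\|Q_vy\|$. Hence
$\|P_v\|\,\|Q_v\|\le C\tau^{|v|}$.

Fix $w$, and let $w_{<j}$ and $w_{>j}$ be its parts before and after position $j$. The off-diagonal
block of $A_w|_{V'}$ has norm at most $\sup_i\|R_i\|\sum_js_j$, where
$s_j=\|P_{w_{>j}}\|\,\|Q_{w_{<j}}\|\le M^2$. For $i<j$, the factor $v$ strictly between positions $i$
and $j$ is a prefix of $w_{>i}$ and a suffix of $w_{<j}$. Therefore
$$s_is_j\le M^4\|P_v\|\,\|Q_v\|\le CM^4\tau^{j-i-1}.$$
Among the positions of the $m\ge2$ largest terms $s_j$, two are at distance at least $m-1$. So the
$m$-th largest term is at most $(CM^4\tau^{m-2})^{1/2}$, and $\sum_js_j$ is bounded independently of
$w$. Thus $V'\subset V$, a contradiction.\qed

\subsection*{Proof of Lemma \ref{lem-two}}

Replacing each $W_e$ by its $s$-th Kronecker power replaces $L$ by $sL$. It preserves the hypotheses
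and the optimal closed paths. So we may number the edges $1,\dots,m$ with $m<L$. Encode the edge $e$
by the binary word $c_e=0^e1^{L-e}$, and encode a path by concatenation. In the code of a path, the
factor $10$ occurs exactly at the junctions between codewords.

Call a binary word of length $3L$ a \emph{window}. A window is \emph{legal} if it occurs in the code
of a path. Consider a word of length at least $3L$ all of whose windows are legal. In it, $10$ occurs
exactly every $L$ positions, and two consecutive codewords with their two neighbouring letters fit in
one window. So it has the form
\begin{equation}\label{eq-code}
x'c_{e_1}\cdots c_{e_j}x'',\qquad|x'|,|x''|\le L,\qquad e_1\dots e_j\text{ a path}.
\end{equation}

Let $\delta\ge0$, and let $\mathbf J$ be the all-ones matrix. For a window $z$ define
$$V_z=\begin{cases}
W_e&\text{if $z$ is legal and ends with $c_e$},\\
I&\text{if $z$ is legal and ends with no codeword},\\
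\delta\mathbf J&\text{if $z$ is not legal}.
\end{cases}$$
For $b\in\{0,1\}$, let $B_b$ be the block matrix indexed by the binary words $q$ of length $3L-1$
defined as follows. Its block column $q$ contains $V_{qb}$ in the row obtained by deleting the first
letter of $qb$, and zeros elsewhere. Then block column $q$ of $B_x$ has at most one nonzero block,
namely the product of the $V_z$ over the $|x|$ successive windows of $qx$. If $|x|\ge3L$, these blocks
all lie in the same block row.

By (\ref{eq-code}), the product over $t$ successive legal windows equals $W_\omega$ for a path of
length $t/L+O(1)$, times at most one further matrix $W_e$. Its norm is therefore at most $Cr^t$, for a
constant $C\ge1$ independent of $\delta$. Take $\delta$ with $C\delta\|\mathbf J\|\le r/2$. Then a
product over $t$ successive windows, of which $j$ are not legal, has norm at most $C2^{-j}r^t$. Hence
the pair has jsr at most $r$. The code of a path produces the product along that path without its
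first two edges, so the jsr equals $r$.

If $B_x$ is an SMP, the same estimate shows that all windows of $xxx\dots$ are legal. By
(\ref{eq-code}), a cyclic shift of $x^L$ is the code of a closed path $\omega$ of length $|x|$. Then
$\rho(W_\omega)=\rho(B_x)^L=r^{L|x|}$, so $\omega$ is optimal.

In the integer case take $\delta=0$. In the positive case take a rational $\delta>0$. Among any $L$
successive windows, one is not legal or ends with a codeword, so the product over them is positive.
Thus every $B_x$ with $|x|=3L$ has one positive block row and is zero elsewhere.\qed

\subsection*{Proof of Lemma \ref{lem-graph}}

The statement is invariant under scaling, so let $\rho(\cA)=1$. Use the extremal norm (\ref{eq-ext}),
which exists by Lemma \ref{lem-nondef}. Cover its unit sphere by the interiors of finitely many cones
$S\re^d_+$, with $S$ rational and invertible, each meeting the sphere in a set of diameter at most
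$1/4$. By compactness there is $\beta\in(0,1]$ such that, for each unit vector $x$, the closed ball of
radius $\beta$ about $x$ lies in the interior of one of these cones. Call its matrix $S(x)$.

Put $\eta=\beta/5$. Since the index is one, there is $k$ such that every product $P$ of length $k$ is
within $\eta$, in operator norm, of a map $y\mapsto\ell(y)u$ with $\|u\|_*=1$. Take the matrices $S$
as vertices. Take as edges all triples $(S,v,S')$ with $|v|=k$ and $S'^{-1}A_vS$ positive. Products
along paths telescope, so they are bounded. It remains to show that $\rho(\Gamma)\ge1$.

Let $P=A_v$ with $|v|=k$, and suppose that $\|x\|_*=\|Px\|_*=1$. Let $y$ be a unit vector in
$S(x)\re^d_+$. Then $|\ell(x)|\ge1-\eta$ and $|\ell(y)-\ell(x)|\le(1+\eta)/4$, so
$c=\ell(y)/\ell(x)$ lies in $[1/2,3/2]$. As $\ell(y/c-x)=0$,
$$\|Py/c-Px\|_*\le\eta\|y/c-x\|_*\le3\eta\le\beta.$$
Thus $Py$ lies in the interior of $S(Px)\re^d_+$, which means that $(S(x),v,S(Px))$ is an edge.

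Since $\cA$ is finite, for each $t$ some product $A_w$ of length $tk$ has $\|A_w\|_*=1$. The
trajectory of a unit vector attaining this norm stays on the unit sphere. It therefore defines a path
of length $t$ with product $S'^{-1}A_wS$, whose norm is bounded below independently of $t$.\qed

\subsection*{Proof of Lemma \ref{lem-pos}}

Let $t$ be as in the definition of row-positivity. Write $s(y)$ for the sum of the coordinates of $y$,
and $y^-$ for its negative part. Neither $B_0$ nor $B_1$ has a zero column. Hence there are $\mu>0$
and a neighbourhood $U$ of the standard simplex such that every $y\in U$ satisfies $s(B_by)>\mu$ for
$b=0,1$, and $B_xy\ge0$ for all $|x|=t$. Define
$$\nu(y)=\sum_{j=0}^{t-1}\mu^{-j}\max_{|x|=j}\|(B_xy)^-\|_1,\qquad
\cC=\{y:\nu(y)\le\varepsilon s(y)\}.$$
The function $\nu$ is convex and positively homogeneous, and it vanishes on the orthant. So $\cC$ is a
closed convex cone containing the orthant. Since $\nu(y)\ge\|y^-\|_1$, the functional $s$ is positive
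on $\cC\setminus\{0\}$, and the base $\cC\cap\{s=1\}$ is compact. Fix $\varepsilon>0$ so small that
this base lies in $U$. For $y$ in the base, the words of length $t$ contribute no negative part, so
$$\nu(B_by)\le\mu\,\nu(y)\le\varepsilon\mu<\varepsilon s(B_by).$$
Thus each $B_b$ maps the base onto a compact subset of the interior of $\cC$.

Choose rational points $y_1,\dots,y_N$ of the base, including the standard basis vectors, so that the
cone they generate contains these two compact sets in its interior. Then
$B_by_j=\sum_i(C_b)_{ij}y_i$ with strictly positive coefficients. The coefficients can be taken in
$\F$, because the solutions over $\F$ of a linear system over $\F$ are dense among its real solutions.
The $j$-th column sum of $C_x$ is $s(B_xy_j)$. So $\|C_x\|_1=\max_js(B_xy_j)$, which lies between
$\|B_x\|_1$ and $\|B_x\|_1\max_j\|y_j\|_1$.\qed

\end{document}
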